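# The number of components in the solution sets of linear fractional vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(P_1)$ be a linear fractional vector maximization problem with $m$ criteria, $n$ variables and $r$ linear inequality constraints. Hoa, Huy, Phuong and Yen [J. Glob. Optim. **37**, 1–10 (2007)] conjectured that its efficient and weakly efficient solution sets have at most $\min\{m,n\}$ connected components. We prove that this bound holds for all such problems if and only if $m=1$ or $n\le2$. For fixed $m\ge2$ and $n\ge3$, the maximal number of components has the exact order $r^{\lfloor (n-1)/2\rfloor}$ as $r\to\infty$. On the nonnegative orthant of a fixed dimension $n\ge3$, the maximal number lies between positive multiples of $m^{n-1}$ and $m^n$, and its exact order is $m^2$ when $n=3$. For continuous strictly quasiconcave criteria, a continuum of components can occur with $m=n=2$. Finally, deciding whether a solution set of $(P_1)$ is connected is PSPACE-hard when $m$ and $n$ are part of the input, and coNP-hard when $m=2$.

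**Keywords** Linear fractional vector optimization · Strictly quasiconcave vector maximization · Efficient solution set · Number of components · Projective transformation

**Mathematics Subject Classification** 90C29 · 90C32 · 52B05

## 1 Introduction

We study the vector maximization problem

$$(P)\qquad \max\{f(x)=(f_1(x),\dots,f_m(x)) : x\in D\},$$

in which $D\subset R^n$ is closed and convex and each $f_i$ is continuous and *strictly quasiconcave* on $D$. The latter means that $f_i(z)\ge\min\{f_i(x),f_i(y)\}$ whenever $z$ lies strictly between $x,y\in D$, with strict inequality if $f_i(x)\ne f_i(y)$. Our main concern is the *linear fractional vector optimization problem* (LFVO problem)

$$(P_1)\qquad \max\Big\{\Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_m(x)}{b_m(x)}\Big) : x\in D\Big\},\qquad D=\{x\in R^n: Cx\ge d\}.$$

Here $C$ has rows $C_1,\dots,C_r$, the functions $a_i,b_i$ are affine, and $b_i>0$ on $D$.

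A feasible point $y$ *dominates* $x$ if $f(y)\ge f(x)$ componentwise and $f(y)\ne f(x)$. It *strictly dominates* $x$ if $f_i(y)>f_i(x)$ for all $i$. The *efficient solution set* $E(P)$ consists of the feasible points that are not dominated, and the *weakly efficient solution set* $E^w(P)$ of those that are not strictly dominated.

We write $\chi(Z)$ for the number of connected components of a set $Z$, and we regard the empty set as connected. Let $N(m,n,r)$ and $N^w(m,n,r)$ be the maxima of $\chi(E(P_1))$ and $\chi(E^w(P_1))$ over all LFVO problems with the given parameters. Since criteria and constraints may be repeated, both numbers are nondecreasing in $m$ and $r$.

To $f_i=a_i/b_i$ we attach the map $F_i(x)=b_i(x)\nabla a_i-a_i(x)\nabla b_i$. It is a *skew map*, by which we mean an affine map with a skew-symmetric linear part, and

$$f_i(y)-f_i(x)=\frac{F_i(x)\cdot(y-x)}{b_i(x)b_i(y)}. \tag{1.1}$$

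For skew maps $G,G_1,\dots,G_l$ put

$$S(G)=\{x\in D: G(x)\cdot(y-x)\le0\ \ \forall y\in D\},\qquad S(G_1,\dots,G_l)=\bigcup_{G\in\operatorname{conv}\{G_1,\dots,G_l\}}S(G).$$

The first set is convex. The second is closed and semialgebraic, so it has finitely many components. The following optimality conditions go back to Malivert (1995); see also Yen and Phuong (2000).

**Theorem 1.1** *One has $E^w(P_1)=S(F_1,\dots,F_m)$, while $E(P_1)$ is the union of the sets $S(\sum_i\lambda_iF_i)$ with all $\lambda_i>0$.*

Both solution sets are connected when $D$ is bounded (Choo and Atkins 1983; Benoist 1998). By a compactification argument, Hoa et al. (2007) showed that a disconnected set $E^w(P_1)$ has only unbounded components. Yen and Yao (2011) extended this to monotone affine vector variational inequalities. We need the following case of their result.

**Theorem 1.2** *If $D$ is a polyhedron, $G_1,\dots,G_l$ are skew maps and $S(G_1,\dots,G_l)$ is disconnected, then all its components are unbounded.*

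Much less is known about the number of components. Hoa et al. (2005) constructed LFVO problems with $m$ criteria and $m$ components. Finiteness was proved by Huong et al. (2017), and Hieu obtained the explicit bound $2\cdot3^{2m+2n+3r+1}$ (see Hieu 2019, Remark 2.2). For two criteria, Hoa et al. (2007) proved the next estimate. A *pseudo-face* is the set of all feasible points with a given set of active constraints.

**Theorem 1.3** *If $m=2$ and $E(P_1)$ is closed and disconnected, then $D$ has at least $\chi(E(P_1))$ unbounded pseudo-faces.*

Their paper ends with six conjectured estimates. These amount to the inequality

$$\max\{\chi(E),\chi(E^w)\}\le\min\{m,n\} \tag{1.2}$$

for $(P_1)$ and for $(P)$, together with its bicriteria consequences. Hieu (2019) found bicriteria skew-symmetric variational inequalities whose number of components grows linearly with $n$, and he pointed out that this leaves the LFVO question open.

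Our purpose is to decide (1.2) in every case and to find what replaces it. We prove that, for $m\ge2$, $r\ge n\ge3$ and $k=\lfloor (n-1)/2\rfloor$,

$$\max\Big\{\Big(\frac r{4n}\Big)^{k},\ \Big\lfloor\frac mn\Big\rfloor^{n-1}\Big\}\ \le\ N(m,n,r),\ N^w(m,n,r)\ \le\ 500^n\binom m{\min\{m,n\}}\binom{r+1}k. \tag{1.3}$$

So the exact exponent of $r$ is $k$, and two criteria already attain it. The term $\lfloor m/n\rfloor^{n-1}$ is attained on $R^n_+$. Hence, unlike in Theorem 1.3, no bound in terms of $D$ alone is possible for general $m$. For $n=3$ we show that the exact exponent of $m$ is $2$. For $n\ge4$ our estimates leave a gap of one factor $m$.

Section 2 gives a lemma used in all the constructions. The three estimates in (1.3) are proved in Sects. 3–5. Section 6 determines when (1.2) holds, and Sect. 7 gives an application to computational complexity.

## 2 Reversing the compactification

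Hoa et al. (2007) pass from an unbounded feasible domain to a bounded one. We go the other way and send a hyperplane to infinity, using a transformation of the type introduced by Charnes and Cooper (1962).

**Lemma 2.1** *Let $K\subset R^n$ be defined by $r$ linear inequalities, and let $\rho$ be an affine function such that $K^+=\{x\in K:\rho(x)>0\}$ is nonempty and bounded. Let $f_1,\dots,f_m$ be continuous and strictly quasiconcave on $K^+$.*

(a) *There are a problem $(P)$, with $D\subset R^n$ defined by $r$ linear inequalities, and a homeomorphism $K^+\to D$ that carries the efficient and weakly efficient sets of $f$ on $K^+$ onto $E(P)$ and $E^w(P)$. If the $f_i$ are linear fractional with positive denominators on $K^+$, then $(P)$ is an LFVO problem.*

(b) *If $K$ is a translate of an $n$-dimensional simplicial cone with apex in $K^+$, one can take $D=R^n_+$.*

(c) *If the $f_i$ are strictly quasiconcave on all of $K$, the two solution sets on $K^+$ are the intersections of $K^+$ with those on $K$.*

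*Proof* Place the origin at a point of $K^+$ and rescale $\rho$, so that $\rho(x)=1-c\cdot x$ and $K=\{x:Cx\ge d\}$. The map $T(x)=x/\rho(x)$ is a homeomorphism of $\{\rho>0\}$ onto $\{u:1+c\cdot u>0\}$, with inverse $u\mapsto u/(1+c\cdot u)$. It maps segments onto segments. Put

$$D=\{u: Cu\ge(1+c\cdot u)d\}.$$

Suppose some $u\in D$ has $t:=1+c\cdot u\le0$. Since $0\in K$, we have $d\le0$. Hence $Cu\ge td\ge0$ and $c\cdot u<0$, so the ray $R_+u$ lies in the bounded set $K^+$. This is impossible, and therefore $D=T(K^+)$. The criteria $f_i\circ T^{-1}$ have the properties stated in (a).

In case (b), choose affine coordinates in which $K=R^n_+$. Then $d=0$ and $D=K$.

Assertion (c) is the local character of efficiency (Hoa et al. 2007, Lemma 2.1). If $y\in K$ dominates (resp., strictly dominates) $x\in K^+$, then so does every point of the open segment $(x,y)$, and this segment meets $K^+$. □

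## 3 An upper estimate for the number of components

Throughout this section, $r\ge n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. By Theorem 1.2, components can be counted on distant hyperplanes, which saves one dimension. The first lemma takes care of degenerate constraint systems.

**Lemma 3.1** *Let $Q=\{y\in R^{n-1}:Ay\ge b\}$ be a nonempty set defined by $r$ inequalities, and let $I(y)$ be the set of indices active at $y$. There is a family $\mathcal J$ of at most $2^n\binom{r+1}k$ index sets with the following property. For every $y\in Q$ and every $a\in\operatorname{cone}\{A_j:j\in I(y)\}$, there is $J\in\mathcal J$ with $J\subset I(y)$ such that $(A_j)_{j\in J}$ is a basis of $\operatorname{span}\{A_j:j\in I(y)\}$ and $a\in\operatorname{cone}\{A_j:j\in J\}$.*

*Proof* Choose generic vectors $b^\nu<b$ with $b^\nu\to b$, so that the active rows are linearly independent at every point of $Q_\nu=\{y:Ay\ge b^\nu\}$. After passing to a subsequence, the family $\mathcal J$ of active sets of $Q_\nu$ does not depend on $\nu$. By the linear independence, $\mathcal J$ is closed under taking subsets.

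The members of $\mathcal J$ correspond to the nonempty faces of $Q_\nu$. Factor out the lineality space and, if necessary, truncate by one more inequality. This gives a simple polytope of dimension at most $n-1$, with at most $r+1$ facets and at least $|\mathcal J|$ nonempty faces. By the Upper Bound Theorem (McMullen 1970), it has at most $2\binom{r+1}k$ vertices. Each vertex lies in at most $2^{n-1}$ faces, so $|\mathcal J|\le2^n\binom{r+1}k$.

Let $a=A^T\mu$, where $\mu\ge0$ is supported in $I(y)$. The function $y'\mapsto a\cdot y'$ is at least $\mu\cdot b^\nu$ on $Q_\nu$, so it attains its minimum there. Thus $a=A^T\mu'$ for some $\mu'\ge0$ supported in a member of $\mathcal J$, with $\mu'\cdot b^\nu\ge\mu\cdot b^\nu$. Along a subsequence this member is constant, and hence so is $\mu'$. In the limit,

$$\mu'\cdot b\ge\mu\cdot b=a\cdot y=\mu'\cdot Ay .$$

As $Ay\ge b$, the support of $\mu'$ lies in $I(y)$.

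So $\operatorname{cone}\{A_j:j\in I(y)\}$ is the union of the finitely many closed cones generated by the members of $\mathcal J$ contained in $I(y)$. Those of full dimension cover a dense subset of it, and therefore cover it. □

**Lemma 3.2** *For any skew maps $G_1,\dots,G_l$,*

$$\chi(S(G_1,\dots,G_l))\le 2n\cdot 5^{2n+l}\cdot2^n\binom{r+1}k .$$

*Proof* Write $S=S(G_1,\dots,G_l)$. We may assume that $S$ is disconnected. By Theorem 1.2, for all large $R$ each component of $S$ meets one of the $2n$ hyperplanes $\{x_i=\pm R\}$. Take $R$ so large that, in addition, none of these hyperplanes contains a nonempty affine set of the form $\{x:C_j\cdot x=d_j,\ j\in J\}$. Let $H=\{x_i=\pm R\}$ be one of the hyperplanes that meets $S$. It suffices to show that $\chi(S\cap H)\le5^{2n+l}2^n\binom{r+1}k$.

By the choice of $R$, at a point of $D\cap H$ the span of the active rows does not contain the $i$th unit vector. So deleting the $i$th coordinate is injective on this span. Consequently, the family $\mathcal J$ given by Lemma 3.1 for $Q=D\cap H$ has the stated property for the full rows $C_j$ as well.

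For $J\in\mathcal J$, let $Z_J$ be the set of all $x\in H$ for which the system

$$C_j\cdot x=d_j\ \ (j\in J),\qquad \sum_{h=1}^ls_h^2=1,\qquad \sum_{h=1}^l s_h^2G_h(x)+\sum_{j\in J}t_j^2C_j=0$$

has a real solution $(s,t)$. Clearly $Z_J\cap D\subset S\cap H$. A real algebraic set in $R^\nu$ defined by equations of degree at most $3$ has at most $3\cdot5^{\nu-1}$ components (Milnor 1964). Since $Z_J$ is a projection of such a set with $\nu\le 2n+l$, we have $\chi(Z_J)\le5^{2n+l}$.

It remains to show that every component $M$ of $S\cap H$ contains a component of some $Z_J$. Choose $x\in M$ with the largest number of active constraints. For some $G\in\operatorname{conv}\{G_h\}$, the vector $-G(x)$ lies in the cone of the rows active at $x$. Lemma 3.1 gives $J\in\mathcal J$ such that $x\in Z_J$ and the rows indexed by $J$ span all rows active at $x$. Every constraint active at $x$ then holds with equality throughout $Z_J$.

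The component of $Z_J$ containing $x$ is path connected, because it is semialgebraic. Suppose a path in $Z_J$ starting at $x$ left $D$. Its first point with a new active constraint would belong to $M$, contrary to the choice of $x$. So this component lies in $D$, and hence in $M$. □

**Theorem 3.1** *For $r\ge n\ge3$ and $m\ge1$, both $N(m,n,r)$ and $N^w(m,n,r)$ are at most*

$$500^n\binom m{\min\{m,n\}}\binom{r+1}k .$$

*For $n=3$, both are also at most an absolute constant times $m^2r$.*

*Proof* It is enough to bound $\chi(S)$ for $S=S(G_1,\dots,G_m)$ with arbitrary skew maps. For $E^w(P_1)$ this is clear from Theorem 1.1. Any finite subset of $E(P_1)$ is contained, for small $\varepsilon>0$, in the set $S$ defined by

$$G_i=(1-m\varepsilon)F_i+\varepsilon\sum_jF_j,$$

and this set is contained in $E(P_1)$. So the same bound applies to $\chi(E(P_1))$.

If $m\le n$, the first assertion follows from Lemma 3.2, since $2n\le2^n$. Let $m>n$. We may assume $S\ne R^n$. Every component $M$ of $S$ is closed and has a boundary point $x\in M$. Such a point is not interior to $S$.

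The polytope $\Pi=\operatorname{conv}\{G_i(x)\}$ meets the normal cone $\mathcal N$ of $D$ at $x$. We claim that some point of $\Pi\cap\mathcal N$ is a convex combination of $n$ of the vectors $G_i(x)$. Otherwise, Carathéodory's theorem gives $\Pi\cap\mathcal N\subset\operatorname{int}\Pi$. As $\mathcal N$ is connected, it then lies in the bounded set $\Pi$, so $\mathcal N=\{0\}$. Thus $x\in\operatorname{int}D$ and $0\in\operatorname{int}\Pi$. These conditions persist near $x$, so $x\in\operatorname{int}S$, a contradiction.

Hence $M$ contains a component of $S(G_{i_1},\dots,G_{i_n})$ for one of the $\binom mn$ choices of indices. Lemma 3.2 with $l=n$ yields the first assertion.

Let $n=3$. The skew maps then form a space of dimension $6$. If $0\in\operatorname{conv}\{G_i\}$, then $S=D$. Otherwise we can multiply the $G_i$ by positive numbers, which does not change $S$, so that they lie in an affine hyperplane. Their convex hull now has dimension at most $5$. By the Upper Bound Theorem, it has a triangulation with $O(m^2)$ simplices and no new vertices. So $S$ is a union of $O(m^2)$ sets defined by at most six maps each. By Lemma 3.2, each of these sets has $O(r)$ components. □

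## 4 Two criteria and many constraints

We now show that the exponent of $r$ in Theorem 3.1 cannot be lowered. The next lemma uses the familiar device of evaluating successive maxima by a linear program with rapidly decreasing weights.

**Lemma 4.1** *For $j=1,\dots,\nu$, let $A_j(s,y_1,\dots,y_{j-1})$ be the maximum of $r_j$ affine functions, where $s\in R^l$. Define $y(s)$ recursively by $y_j=A_j(s,y_1,\dots,y_{j-1})$. Let $\rho(s,y)$ be an affine function in which $y_\nu$ has a positive coefficient. Then there is an LFVO problem with $l+1$ criteria, $l+\nu$ variables and $2l+1+\sum_jr_j$ constraints such that $E(P_1)=E^w(P_1)$ is homeomorphic to*

$$\{s\in[0,1]^l:\rho(s,y(s))>0\}.$$

*For rational data, this problem can be constructed in polynomial time.*

*Proof* Consider the polyhedron given by $s\in[0,1]^l$ and $y_j\ge A_j$ for all $j$. Use $s$ and the slacks $\sigma_j=y_j-A_j\ge0$ as coordinates on it. Let $L\ge1$ bound the absolute values of all coefficients in the $A_j$, and put $M=(1+L)^\nu$. By induction on $j$, changing one coordinate of $(s,\sigma)$ by $\delta$ changes $y$ by at most $M|\delta|$ in the $\ell_1$-norm.

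Put $h=\sum_j(2M)^{-j}y_j$. Raising $\sigma_j$ by $\delta$ then raises $h$ by at least $(2M)^{-j}\delta/2$. Adding a vector $\Delta$ to $s$, with $\sigma$ fixed, changes $h$ by at most $\|\Delta\|_1/2$. Take the criteria

$$f_i=(2l+1)s_i-h\quad(i=1,\dots,l),\qquad f_{l+1}=-(2l+1)\sum_is_i-h .$$

A point $(s,\sigma)$ with $\sigma\ne0$ is strictly dominated by $(s,0)$. If $\Delta\ne0$, one of the numbers $\Delta_1,\dots,\Delta_l,-\sum_i\Delta_i$ is at most $-\|\Delta\|_1/(2l+1)$. The corresponding criterion is smaller at every point $(s+\Delta,\sigma)$ than at $(s,0)$. Hence both solution sets coincide with the graph of $y(\cdot)$.

Now add a constraint $h\le h_0$. Choose $h_0$ so large that the graph stays feasible, together with a point at which $\rho>0$; such a point is obtained by raising $\sigma_\nu$. The resulting polyhedron $K$ is bounded, and its solution sets are still the graph. Lemma 2.1(a), (c) finishes the proof. All numbers used have polynomial bit length. □

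The following construction iterates a sawtooth map, as in Telgarsky (2016). It is related to the polytopes with large shadows of Amenta and Ziegler (1999). Here the efficient path must also return many times to a single hyperplane.

**Theorem 4.1** *Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. For every integer $\ell\ge1$, there is a bicriteria LFVO problem in $R^n$ with at most $k(\ell+1)+4$ constraints and*

$$\chi(E(P_1))=\chi(E^w(P_1))=\lfloor\ell^k/2\rfloor+1 .$$

*Consequently, $N(m,n,r)$ and $N^w(m,n,r)$ are at least $(r/4n)^k$ whenever $m\ge2$ and $r\ge n$.*

*Proof* For $s\in[0,1]$ put $z_0=\ell s$. For $j=1,\dots,k$ define

$$y_j'=\max_{0\le i\le\ell,\ i\text{ odd}}(2iz_{j-1}-i^2),\qquad y_j=\max_{0\le i\le\ell,\ i\text{ even}}(2iz_{j-1}-i^2),\qquad z_j=\frac\ell2(1-y_j+y_j').$$

The $z_j$ are abbreviations for affine expressions and are not additional variables.

Suppose $z_{j-1}\in[0,\ell]$, and let $\delta$ be its distance from the even integers. Since $2iz-i^2=z^2-(z-i)^2$, we get $y_j-y_j'=(1-\delta)^2-\delta^2$, so $z_j=\ell\delta$. Thus $z_{j-1}\mapsto z_j$ maps each of the $\ell$ intervals $[i,i+1]$ affinely onto $[0,\ell]$. It follows that $z_k$ equals $0$ at the even multiples of $\ell^{-k}$, equals $\ell$ at the odd multiples, and is affine in between.

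For $\rho=\ell-z_k$, the set $\{s\in[0,1]:\rho>0\}$ therefore has $\lfloor\ell^k/2\rfloor+1$ components. Lemma 4.1 gives a problem with $2k+1$ variables and $k(\ell+1)+3$ constraints. If $n=2k+2$, begin the recursion with one dummy variable, defined as $\max\{0\}$.

For $r\ge4n$, take $\ell=\lceil r/n\rceil$. Then $k(\ell+1)+4\le r/2+n+3\le r$, and we obtain at least $(r/n)^k/2$ components. For $r<4n$ the asserted bound is less than $1$. □

*Example 4.1* Write $t=1-u_2+u_3$, and maximize $\big(u_1/t,\ -(u_2+u_3)/t\big)$ subject to

$$0\le u_1\le4t,\qquad u_2+u_3\le32t,$$

$$u_2\ge\max\{0,\ 4u_1-4t,\ 8u_1-16t\},\qquad u_3\ge\max\{2u_1-t,\ 6u_1-9t\}.$$

In the variables $(z,y,y')=u/t$, this is the case $k=1$, $\ell=4$ with simpler criteria. The efficient set is a polygonal path over $0\le z\le4$ from which the points over $z=1$ and $z=3$ have been removed. So $m=2$, $n=3$ and $\chi(E(P_1))=3$.

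## 5 Many criteria on an orthant

The components in Sect. 4 come from a complicated feasible domain. In this section the domain is fixed, and they come from the criteria alone.

**Theorem 5.1** *For all integers $n\ge3$ and $q\ge1$, there is an LFVO problem with $D=R^n_+$ and $nq$ criteria such that both $E(P_1)$ and $E^w(P_1)$ have at least $q^{n-1}$ components.*

The criteria will form $n$ families with $q$ members each. The first $n-2$ families determine a fine grid with $q^{n-2}$ nodes on a face of codimension two. Two further criteria turn the nodes into mutually separated efficient points. The ascent conditions for the first $n-2$ families are invariant under a translation, so $q$ translated copies of these two criteria reproduce the whole grid at $q$ different places.

*Proof* Put $p=n-2$. Write the points of $R^n$ as $(x,w)$, with $x=(x_0,\dots,x_p)\in R^{p+1}$ and $w\in R$. Let $e_0,\dots,e_p$ be the unit vectors of $R^{p+1}$, and put

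$$X=\{x:x_0=0\},\qquad Y=\operatorname{span}\{e_2,\dots,e_p\},$$

$$[\beta,\alpha](x,v)=(\beta\cdot x)(\alpha\cdot v)-(\alpha\cdot x)(\beta\cdot v).$$

The criterion with *data* $(\alpha,\beta,\sigma,\tau)$ is

$$f(x,w)=\frac{\alpha\cdot x+\tau w}{1+\beta\cdot x-\sigma w}.$$

If $F$ is the skew map attached to a criterion, we call $g(x,v)=F(x,0)\cdot(v,1)$ its *slope function*; here $x\in X$ and $v\in R^{p+1}$. For the criterion above,

$$g(x,v)=\alpha\cdot(v+\sigma x)+[\beta,\alpha](x,v)+\tau(1+\beta\cdot x). \tag{5.1}$$

*Step 1: linear terms.* Let $I=\{1,\dots,p,+,-\}$, a set of $n$ indices. Define

$$\sigma_j=\frac{j-1}p,\quad\alpha_j=e_j\quad(1\le j\le p),\qquad\sigma_\pm=\pm1,\quad\alpha_\pm=\pm e_0-\frac12\sum_{j=1}^p(1\pm\sigma_j)e_j .$$

The vectors $\alpha_i$ span $R^{p+1}$ and satisfy

$$\sum_{i\in I}\alpha_i=0,\qquad\sum_{i\in I}\sigma_i\alpha_i=2e_0 .$$

So they are the vertices of a simplex with barycenter $0$, and any $p+1$ of them form a basis. For $x\in X$, the equations $\alpha_i\cdot(v+\sigma_ix)=0$ $(i\in I)$ have the solution $v=V(x)$ given by

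$$V_0(x)=\frac12\sum_{j=1}^p(1-\sigma_j^2)x_j,\qquad V_j(x)=-\sigma_jx_j\quad(1\le j\le p).$$

Put $u_1(x,v)=x_1-v_0$ and $u_j(x,v)=x_j$ for $2\le j\le p$. The linear map

$$U:X\to R^p,\qquad U(x)=\big(u_j(x,V(x))\big)_{j=1}^p,$$

is triangular with diagonal $(\frac12,1,\dots,1)$, so it is invertible.

*Step 2: quadratic terms.* We claim that there are vectors $\beta_1=0$, $\beta_2,\dots,\beta_p\in Y$ and $\beta_\pm\in\frac12e_0+Y$ with

$$\sum_{i\in I}[\beta_i,\alpha_i](x,V(x))=\|U(x)\|^2\qquad(x\in X). \tag{5.2}$$

For $1\le j,l\le p$ and $x\in X$ we have

$$[e_j,e_l](x,V(x))=(\sigma_j-\sigma_l)x_jx_l,\qquad[e_j,e_0](x,V(x))=x_jV_0(x).$$

The numbers $\sigma_1,\dots,\sigma_p$ are distinct, and the last form contains $x_j^2$ with a nonzero coefficient. So these forms span all quadratic forms on $X$. Hence some alternating bilinear form $\Omega$ on $R^{p+1}$ satisfies $\Omega(x,V(x))=\|U(x)\|^2$ on $X$. Since $V(e_1)=\frac12e_0$ and $\|U(e_1)\|^2=\frac14$, we have $\Omega(e_1,e_0)=\frac12$.

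Expanding $\Omega$ in the basis $\alpha_+,\alpha_-,e_2,\dots,e_p$ gives

$$\Omega=c\,[\alpha_+,\alpha_-]+[\gamma_+,\alpha_+]+[\gamma_-,\alpha_-]+\sum_{j=2}^p[\beta_j,e_j],\qquad\gamma_\pm,\beta_j\in Y.$$

Evaluation at $(e_1,e_0)$ shows that $c=\frac12$. Then (5.2) holds with $\beta_\pm=\gamma_\pm+\frac14(\alpha_+-\alpha_-)$. These vectors lie in $\frac12e_0+Y$ because $\sigma_1=0$. This proves the claim.

Put

$$g_i(x,v)=\alpha_i\cdot(v+\sigma_ix)+[\beta_i,\alpha_i](x,v)\quad(i\in I),\qquad\zeta=(e_1,e_0).$$

For $1\le j\le p$, the functions $g_j$, $u_j$ and $\beta_j\cdot x$ do not change when a multiple of $\zeta$ is added to $(x,v)$. On the other hand,

$$g_\pm(\theta\zeta)=\frac{\theta(\theta\pm2)}4>0\qquad\text{for }|\theta|\ge3. \tag{5.3}$$

*Step 3: the criteria.* Let $0<\delta\le1$. For $t=1,\dots,q$ we define the following criteria.

- The criterion $f_{1,t}$ has data $(e_1+2\delta te_0,\ 0,\ -2\delta t,\ \delta^2t^2)$.
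- For $2\le j\le p$, the criterion $f_{j,t}$ has data $(e_j,\ \beta_j,\ \sigma_j-2\delta t,\ \delta^2t^2)$.
- We put $f_{\pm,t}(x,w)=f_\pm(x-3te_1-3twe_0,\ w)$, where $f_\pm$ has data $(\alpha_\pm,\ \beta_\pm,\ \sigma_\pm,\ -\delta^2/20)$.

These are $nq$ criteria. By (5.1), their slope functions are

$$g_{j,t}=g_j-2\delta t\,u_j+\delta^2t^2(1+\beta_j\cdot x),\qquad g_{\pm,t}(x,v)=g_\pm\big((x,v)-3t\zeta\big)-\frac{\delta^2}{20}(1+\beta_\pm\cdot x).$$

All denominators equal $1$ on the $x_1$-axis, and their coefficients are bounded uniformly in $\delta$. Fix $\varepsilon>0$, independent of $\delta$, such that they are positive whenever $|x_0|,|x_2|,\dots,|x_p|,|w|\le\varepsilon$.

*Step 4: the grids.* For $s\in\{1,\dots,q\}$, $z\in[0,q+1]^p$ and $y\in R^{p+1}$, substitute

$$x=x^s(z):=3se_1+\delta U^{-1}z,\qquad v=3se_0+\delta V(U^{-1}z)+\delta^2y .$$

Write $Q_i(z)=[\beta_i,\alpha_i](U^{-1}z,V(U^{-1}z))$. The definition of $V$ and the invariance along $\zeta$ give, uniformly in $z$,

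$$\begin{aligned}\delta^{-2}g_{j,t}&=\alpha_j\cdot y+Q_j(z)-z_j^2+(z_j-t)^2+O\big(\delta(1+\|y\|)\big),\\ \delta^{-2}g_{\pm,s}&=\alpha_\pm\cdot y+Q_\pm(z)-\tfrac1{20}+O\big(\delta(1+\|y\|)\big).\end{aligned} \tag{5.4}$$

All these functions are affine in $y$, and their coefficients converge as $\delta\to0$. Fix a node $\mathbf t=(t_1,\dots,t_p)\in\{1,\dots,q\}^p$, and *select* the $n$ criteria $f_{1,t_1},\dots,f_{p,t_p},f_{+,s},f_{-,s}$. By (5.2), the sum of their limits in (5.4) is

$$\|z-\mathbf t\|^2-\tfrac1{10}, \tag{5.5}$$

independently of $y$. Put $R=3q+1$. We claim that the following two statements hold for all $s$ and $\mathbf t$ when $\delta$ is small.

(i) *The point $(x^s(\mathbf t),0)$ is not dominated by any point $(x',w')$ with $w'\ge0$ at which all denominators are positive.*

Take $z=\mathbf t$. The limiting gradients $\alpha_i$ are the vertices of a simplex with barycenter $0$, and (5.5) is negative. So for small $\delta$ the $v$-gradients of the selected slope functions span $R^{p+1}$, and a combination of these functions with positive weights is a negative constant. In terms of the selected skew maps, evaluated at $(x^s(\mathbf t),0)$, this says

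$$\sum_{i\in I}\lambda_iF_i=(0,-\kappa),\qquad\lambda_i>0,\quad\kappa>0,$$

and the $x$-parts of the vectors $F_i$ span $R^{p+1}$.

If $(x',w')$ is at least as good for the selected criteria, (1.1) gives $F_i\cdot(x'-x^s(\mathbf t),w')\ge0$ for all $i\in I$. The weighted sum of these numbers is $-\kappa w'\le0$. So $w'=0$ and all of them vanish, which forces $x'=x^s(\mathbf t)$.

(ii) *If $\|z-\mathbf t\|=\frac13$, there is a vector $v$, continuous in $z$ and with $0<v_0<R$, such that all $nq$ slope functions are positive at $(x^s(z),v)$.*

Now (5.5) equals $\frac1{90}$. Hence there is a unique $y=y(z)$, continuous in $z$, at which each of the $n$ selected limits equals $\frac1{90n}$. Since $(z_j-t)^2\ge(z_j-t_j)^2$ for every integer $t$, formula (5.4) shows that $g_{\pm,s}$ and all the $g_{j,t}$ are positive for small $\delta$. For $t\ne s$, the value of $g_{\pm,t}$ tends to $g_\pm(3(s-t)\zeta)$, which is positive by (5.3). Finally, $v_0\to3s\in(0,R)$. All these limits are uniform in $z$.

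*Step 5: the domain.* Put $\varepsilon'=\varepsilon/(4p)$ and consider the $q^{p+1}$ ellipsoids

$$B_{s,\mathbf t}=\{x^s(z):\|z-\mathbf t\|\le\tfrac13\}\subset X .$$

Fix $\delta$ so small that (i) and (ii) hold, the ellipsoids are pairwise disjoint, and all their points satisfy $0<x_1<R$ and $|x_j|<\varepsilon'$ for $2\le j\le p$. Let $\Gamma$ be the union of their boundaries in $X$. For $0<\eta\le\varepsilon/R$ define

$$K=\{(x,w):\ x_1\ge0,\ \ x_j\ge-\varepsilon'\ (2\le j\le p),\ \ 0\le x_0\le Rw\},$$

$$\rho(x,w)=1-\frac{x_1}{2R}-\sum_{j=2}^p\frac{x_j+\varepsilon'}\varepsilon-\frac w\eta .$$

The set $K$ is a translated $n$-dimensional simplicial cone, and $\rho=1$ at its apex. The set $K^+$ is bounded and contains every $B_{s,\mathbf t}\times\{0\}$. All denominators are positive on $K^+$. By (i), the centers $(x^s(\mathbf t),0)$ are efficient on $K^+$.

Let $\pi(x,w)=(0,x_1,\dots,x_p)\in X$. A point of $K^+\cap\pi^{-1}(\Gamma)$ lies within distance $(R+1)\eta$ of its projection in $\Gamma\times\{0\}$. By the compactness of $\Gamma$, for small $\eta$ the direction $(v,1)$ from (ii) is an ascent direction of all criteria at that point too. It is also a feasible direction, because only the constraints $0\le x_0\le Rw$ can be active there, and $0<v_0<R$.

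So no weakly efficient point of $K^+$ projects into $\Gamma$. The $q^{p+1}=q^{n-1}$ centers therefore lie in different components of the weakly efficient set, and hence also of the efficient set. Lemma 2.1(a), (b) transfers the problem to $R^n_+$. □

Theorems 3.1, 4.1 and 5.1 prove (1.3) and give the following orders of growth.

**Corollary 5.1** *The following statements hold for both $N$ and $N^w$.*

(a) *For fixed $m\ge2$ and $n\ge3$, the order as $r\to\infty$ is $\Theta\big(r^{\lfloor(n-1)/2\rfloor}\big)$.*

(b) *For fixed $r\ge n\ge3$, the order as $m\to\infty$ is $\Omega(m^{n-1})$ and $O(m^n)$. For $n=3$ it is $\Theta(m^2)$.*

## 6 The range of validity of the estimate $\min\{m,n\}$

It remains to treat small dimensions and the general problem $(P)$.

**Lemma 6.1** *If $m=1$, or if $D$ lies in a line, then $E(P)$ and $E^w(P)$ are convex.*

*Proof* For $m=1$ this follows from quasiconcavity. Let $D$ lie in a line. Suppose that $y$ lies between two efficient points and is dominated by $y'$. For one of the two efficient points, say $x$, the point $y$ lies strictly between $x$ and $y'$.

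If $f_i(x)>f_i(y')$, strict quasiconcavity gives $f_i(y)>f_i(y')$, which is false. Hence $f_i(x)\le f_i(y)\le f_i(y')$ for all $i$. Thus $y'$ dominates $x$, a contradiction. The same argument works for strict domination. □

**Lemma 6.2** *If $n=2$, then $\chi(E(P_1))\le2$ and $\chi(E^w(P_1))\le2$.*

*Proof* By Lemma 6.1 we may assume that $\operatorname{int}D\ne\emptyset$. By Theorem 1.1, either solution set has the form $\bigcup_{G\in\Lambda}S(G)$, where $\Lambda\subset\operatorname{conv}\{F_i\}$ is convex and its closure contains every $F_i$. Write

$$G(x)=\omega(G)\,(x_2,-x_1)+G(0).$$

Let $S_+,S_0,S_-$ be the unions of the sets $S(G)$, $G\in\Lambda$, with $\omega(G)>0$, $\omega(G)=0$ and $\omega(G)<0$, respectively.

We first show that each of these three sets is connected. Divide $G$ by $|\omega(G)|$ when this number is nonzero. The maps of one class then have a common linear part, and their constant terms form a convex set. For a fixed skew-symmetric linear part, the constant terms with $S(G)\ne\emptyset$ also form a convex set. Indeed, the Karush–Kuhn–Tucker system can be written as a positive semidefinite linear complementarity problem, and such a problem is solvable whenever it is feasible (Cottle et al. 1992, Theorem 3.1.2).

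So any two solvable maps of a class are joined by a segment $(G_t)_{0\le t\le1}$ of solvable maps of that class. The set $\{(t,x):x\in S(G_t)\}$ is a finite union of polyhedra. Their projections to the $t$-axis are closed intervals covering $[0,1]$, and every $S(G_t)$ is convex. Hence $\bigcup_tS(G_t)$ is connected.

Suppose now that there are three components. Then $S_+,S_0,S_-$ are nonempty and pairwise disjoint. Choose $G^+,G^0,G^-$ in the respective classes with $x^\pm\in S(G^\pm)$ and $\Phi:=S(G^0)\ne\emptyset$. The map $G^0$ is constant and $\Phi\ne D$, so $\Phi$ is a face of $D$ of dimension at most one. We have the following property.

$(*)$ *If $G\in\Lambda$ and $\omega(G)\ne0$, then no $x\in\Phi$ satisfies $G(x)\cdot(y-x)\le0$ for all $y\in\Phi$.*

Indeed, each of the finitely many generators $h$ of the tangent cone of $D$ at $x$ either is tangent to $\Phi$ or satisfies $G^0\cdot h<0$. So such a point $x$ would lie in $S((1-\varepsilon)G^0+\varepsilon G)$ for small $\varepsilon>0$, and $S_0$ would meet $S_+\cup S_-$.

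A variational inequality on a point or a segment is always solvable. So $(*)$ shows that $\Phi$ is a ray or a line. Apply an isometry, which may interchange the signs $+$ and $-$, so that $\Phi\subset\{x_2=0\}$, $D\subset\{x_2\ge0\}$, and $(1,0)$ is a recession direction of $\Phi$. Write the first coordinate of $G(x)$ as $\gamma(G)+\omega(G)x_2$.

Since $x^+\in S(G^+)$, we have $\gamma(G^+)+\omega(G^+)x_2^+\le0$, and therefore $\gamma(G^+)\le0$. If $\Phi$ were a ray, its endpoint would violate $(*)$. So $\Phi$ is a line, and $\gamma(G^\pm)+\omega(G^\pm)x_2^\pm=0$.

By $(*)$, the equality $\gamma(G)=0$ implies $\omega(G)=0$ for $G\in\Lambda$. In particular, $\gamma(G^+)<0<\gamma(G^-)$. The convex set $\{(\gamma(G),\omega(G)):G\in\Lambda\}$ thus has points on both sides of the axis $\gamma=0$ and meets this axis only at the origin. So it lies in a line through the origin, which must be $\gamma+\omega x_2^+=0$. Consequently, the first coordinate of every $F_i$ vanishes at $x^+$.

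Each $b_i$ is positive on the line $\Phi$, so it does not depend on $x_1$. The first coordinate of $F_i(x)$ is therefore $b_i(x)\,\partial a_i/\partial x_1$. As this vanishes at $x^+$, it vanishes identically. Then $\omega(F_i)=0$ for all $i$, which contradicts $\omega(G^+)>0$. □

**Theorem 6.1** *Let $m$ and $n$ be positive integers.*

(a) *The estimate (1.2) holds for all problems $(P_1)$ with $m$ criteria and $n$ variables if and only if $m=1$ or $n\le2$. In every other case, both solution sets can have arbitrarily many components.*

(b) *The estimate (1.2) holds for all problems $(P)$ with $m$ criteria and $n$ variables if and only if $m=1$ or $n=1$. In every other case, both solution sets can have a continuum of components.*

*Proof* Assertion (a) follows from Lemmas 6.1 and 6.2 and Theorem 4.1. For (b), by Lemma 6.1 it suffices to give an example with $m=n=2$, since we can then repeat criteria and embed the domain in $R^n$.

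Let $\psi$ be a smooth function on $R$ whose zero set is the Cantor set $Z\subset[0,1]$. On $K=[0,1]^2$ put

$$h(x)=\psi(x_1)^2(1+x_2)^2+Mx_1^2 .$$

Its Hessian has $h_{22}=2\psi^2$ and determinant $2\psi^2\big(h_{11}-8(\psi')^2(1+x_2)^2\big)$. So $h$ is convex on $K$ when $M$ is large. Take $L>\max_K|\partial h/\partial x_1|$ and the concave criteria $Lx_1-h$ and $-Lx_1-h$.

A point that does not minimize $h(x_1,\cdot)$ is strictly dominated. Along the minimizers, the first criterion strictly increases with $x_1$ and the second strictly decreases. So both solution sets on $K$ equal $([0,1]\times\{0\})\cup(Z\times[0,1])$. Lemma 2.1 with $\rho(x)=x_2$ gives a problem $(P)$ whose solution sets are homeomorphic to $Z\times(0,1]$. □

In particular, each of the six estimates conjectured by Hoa et al. (2007) fails in general.

## 7 An application

Lemma 4.1 also limits what can be expected from a criterion for connectedness. In this section the data are rational, and $n$ and $r$ are part of the input.

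**Proposition 7.1** *The following statements hold for both $E(P_1)$ and $E^w(P_1)$.*

(a) *For $m=2$, counting the components is #P-hard, and deciding connectedness is coNP-hard.*

(b) *If $m$ is part of the input, deciding connectedness is PSPACE-hard.*

*Proof* Let $\varphi$ be a Boolean formula in conjunctive normal form with variables $X_1,\dots,X_l$. Given $z\in[0,1]^l$, assign the value $z_j-\frac12$ to the literal $X_j$ and the value $\frac12-z_j$ to $\neg X_j$. Let $W(z)$ be the minimum, over all clauses, of the largest value of a literal in the clause. A minimum is the negative of a maximum of negatives. So $W$ is the last term $y_\nu$ of a recursion of polynomial length, as in Lemma 4.1, and we take $\rho=y_\nu$.

(a) Add the clauses $X_j\vee\neg X_j$ for all $j$, so that $W>0$ forces $z_j\ne\frac12$. For $s\in[0,1]$ put

$$z_1=s,\qquad z_{j+1}=1-\max\{2z_j-1,\ 1-2z_j\}.$$

The set of all $s$ with $z_j\ne\frac12$ for $j=1,\dots,l$ has $2^l$ components, one for each sign vector of $(z_j-\frac12)_j$. Hence Lemma 4.1 gives a bicriteria problem with one component for each satisfying assignment. Counting these assignments is #P-hard (Valiant 1979).

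With a new variable $X_0$, the formula $(X_0\vee\varphi)\wedge\bigwedge_j(\neg X_0\vee X_j)$ has a conjunctive normal form of linear size. It has exactly one more satisfying assignment than $\varphi$. The corresponding solution set is therefore connected if and only if $\varphi$ is unsatisfiable.

(b) Delete all clauses that contain a variable together with its negation, and take $z=s\in[0,1]^l$. For $a\in\{0,1\}^l$ put

$$M_a=\{s\in[0,1]^l:\ W(s)>0,\ \|s-a\|_\infty\le\tfrac12\}.$$

These sets cover $\{W>0\}$ and are closed in it. The set $M_a$ is nonempty exactly when $a$ satisfies $\varphi$, and it is then star-shaped with respect to $a$.

If two satisfying assignments $a,b$ differ in one variable, their midpoint lies in $M_a\cap M_b$. Conversely, if $M_a\cap M_b\ne\emptyset$, every clause has a true literal on a variable where $a$ and $b$ agree. One can then pass from $a$ to $b$ through satisfying assignments, changing one variable at a time.

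So $\{W>0\}$ is connected exactly when the satisfying assignments induce a connected subgraph of the cube. Deciding the latter is PSPACE-complete (Gopalan et al. 2009), and Lemma 4.1 completes the reduction. □

We have not determined the exponent of $m$ in Corollary 5.1(b) for $n\ge4$. The case $n=3$ suggests that it equals $n-1$, but this remains open.

## References

Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)

Benoist, J.: Connectedness of the efficient set for strictly quasiconcave sets. J. Optim. Theory Appl. **96**, 627–654 (1998)

Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)

Choo, E.U., Atkins, D.R.: Connectedness in multiple linear fractional programming. Manage. Sci. **29**, 250–255 (1983)

Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

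Gopalan, P., Kolaitis, P.G., Maneva, E., Papadimitriou, C.H.: The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. **38**, 2330–2355 (2009)

Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. J. Glob. Optim. **73**, 223–237 (2019); arXiv:1803.00198

Hoa, T.N., Huy, N.Q., Phuong, T.D., Yen, N.D.: Unbounded components in the solution sets of strictly quasiconcave vector maximization problems. J. Glob. Optim. **37**, 1–10 (2007)

Hoa, T.N., Phuong, T.D., Yen, N.D.: Linear fractional vector optimization problems with many components in the solution sets. J. Ind. Manage. Optim. **1**, 477–486 (2005)

Huong, N.T.T., Yao, J.-C., Yen, N.D.: Connectedness structure of the solution sets of vector variational inequalities. Optimization **66**, 889–901 (2017)

Malivert, C.: Multicriteria fractional programming. In: Sofonea, M., Corvellec, J.N. (eds.) Proceedings of the 2nd Catalan Days on Applied Mathematics, pp. 189–198. Presses Universitaires de Perpignan (1995)

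McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)

Milnor, J.: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275–280 (1964)

Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539 (2016)

Valiant, L.G.: The complexity of enumeration and reliability problems. SIAM J. Comput. **8**, 410–421 (1979)

Yen, N.D., Phuong, T.D.: Connectedness and stability of the solution sets in linear fractional vector optimization problems. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 479–489. Kluwer, Dordrecht (2000)

Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization **60**, 53–68 (2011)
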